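\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Venn}{Venn}
\DeclareMathOperator{\maj}{maj}
\newcommand{\A}{\mathbb A}
\newcommand{\zero}{\mathbf 0}
\newcommand{\one}{\mathbf 1}

\title{A Complexity Dichotomy for Set Constraints with Inclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set constraint language consists of relations between sets that are defined by Boolean combinations of equations in union, intersection, and complement. Bodirsky and Hils found a maximal tractable language of this kind, called $\mathcal{EI}$. We prove a dichotomy for all finite set constraint languages that contain the inclusion relation: the constraint satisfaction problem is NP-complete, or it is solved in polynomial time by a linear program on the sizes of Venn regions. No other relation, not even disequality, has to be present. We deduce a P versus NP-complete dichotomy for all finite set constraint languages that contain the graph of a non-affine Boolean operation. Unless P${}={}$NP, finitely many maximal classes cannot cover the tractable languages with inclusion.
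\end{abstract}

\section{Introduction}
In a \emph{set constraint satisfaction problem} we are given variables that stand for sets, together with conditions on them, and we ask whether all conditions can be met. The most basic condition is an inclusion $x\subseteq y$. Other conditions may use set operations, negation, and disjunction, as in $x\cap y\subseteq z$ or $x\subseteq y\vee u\neq v$. A \emph{set constraint language} $\Gamma$ specifies which conditions are available, and $\Csp(\Gamma)$ is the resulting problem.

For finite $\Gamma$ these problems belong to NP~\cite{MO}. Drakengren and Jonsson~\cite{DJ} gave a polynomial-time algorithm for inclusion and disjointness constraints, each of which may be weakened by a disjunction of disequalities. Bodirsky and Hils~\cite{BH} enlarged this language to the language $\mathcal{EI}$. They solved its finite sublanguages in quadratic time, and proved that every larger set constraint language has an NP-hard finite sublanguage. Their theorem thus determines the complexity of the languages that are comparable with $\mathcal{EI}$. The classification of all set constraint languages is posed as Question~21 in~\cite{Pinsker}.

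\paragraph{Contributions and Outline.}
We prove a dichotomy under the sole assumption that inclusion is available.

\begin{thm}\label{thm:main}
Let $\Gamma$ be a finite set constraint language that contains $\subseteq$ and whose relations have arity at most $r$. Then $\Csp(\Gamma)$ is NP-complete, or it is decided by the polynomial-time algorithm $\Venn_k$ of Figure~\ref{fig:venn} with $k=4^{4^r}$.
\end{thm}

The theorem applies to arbitrary relations of arbitrary arity alongside $\subseteq$. The price of this generality is the running time, whose exponent depends on $r$.

Sections~\ref{sect:csp} and~\ref{sect:sets} contain the definitions. The algorithm (Section~\ref{sect:algorithm}) searches for compatible probability distributions on partial solutions. To prove it correct, we remove the randomness from these distributions in a bounded number of steps. We first decide which variables denote the empty or the full set (Section~\ref{sect:bits}). If $\Gamma$ cannot express $x\not\subseteq y$, the remaining sets can be arranged in a chain (Section~\ref{sect:chains}). Otherwise we identify two sources of hardness (Section~\ref{sect:hard}), and in their absence we fix the Venn diagrams of pairs, triples, and so on, until a solution can be read off (Section~\ref{sect:round}). Section~\ref{sect:conseq} extends the dichotomy to some languages without inclusion, and exhibits infinitely many pairwise incompatible tractable languages.

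\subsection*{Application Areas and Related Literature}
\paragraph{Description Logics.}
Subsumption of concepts is set inclusion. Hence Theorem~\ref{thm:main} covers the satisfiability problem for subsumption between concept names, extended by any finite set of Boolean axiom patterns. Equations and disequalities over $\omega$-categorical semilattices were classified by Bodirsky and Quinn-Gregson~\cite{BQ}.

\paragraph{Spatial and Temporal Reasoning.}
The closest dichotomies known to us are those of Kompatscher and Pham~\cite{KP} for the random partial order and of Bodirsky and Bodor~\cite{BB} for first-order expansions of the basic relations of RCC5. There, the relations are Boolean combinations of binary ones, which $x\cap y\subseteq z$ is not. Those proofs use Ramsey theory, and ours does not rely on them. We do use the classification of temporal constraints by Bodirsky and K\'ara~\cite{BK}.

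\paragraph{Methods.}
From~\cite{BH} we take the use of polymorphisms of the atomless Boolean algebra, and of independence between constraints. Counting the elements of Venn regions is a standard device in verification~\cite{KR}. Our algorithm is a symmetry-reduced Sherali--Adams relaxation~\cite{SA} over a finite sample of the domain. Sampling was introduced in~\cite{BMT}, and Mottet~\cite{Mottet} and Zhuk~\cite{Zhuk} showed that uniform algorithms on samples solve the tractable temporal problems. Rounding a linear program by applying a polymorphism to a list of local solutions is familiar from finite domains~\cite{Kun}; the polymorphisms we use need not be symmetric.

\section{Constraint Satisfaction Problems}\label{sect:csp}
Let $\Delta$ be a relational structure with finite signature. An instance $\Phi$ of $\Csp(\Delta)$ is a conjunction of atomic formulas, the \emph{constraints}, on a finite set $V$ of variables. The question is whether $\Phi$ is satisfiable in $\Delta$.

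In this paper, \emph{definable} means primitive positive definable, that is, definable from atomic formulas by conjunction and existential quantification. Adding finitely many definable relations to $\Delta$ does not change the complexity of $\Csp(\Delta)$ up to polynomial-time reductions. A \emph{polymorphism} is a homomorphism $\Delta^n\to\Delta$, and for $n=1$ an \emph{endomorphism}. Polymorphisms are applied to tuples coordinatewise.

\begin{thm}[\cite{BN}]
In a countable $\omega$-categorical structure, a non-empty relation is definable if and only if all polymorphisms preserve it.
\end{thm}

In such a structure, the relation \emph{generated} by tuples $s^1,\dots,s^n$, which consists of the tuples $f(s^1,\dots,s^n)$ for all $n$-ary polymorphisms $f$, is therefore the least definable relation containing them. We often use the following form of the independence argument.

\begin{lem}\label{lem:indep}
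Let $R\neq\emptyset$ and $P_1,\dots,P_n$ be definable relations of the same arity. Suppose that $R$ meets each $P_i$, but not their intersection. Then there are $i\neq j$ and a definable $R'\subseteq R$ that meets $P_i$ and $P_j$, but not $P_i\cap P_j$.
\end{lem}
\begin{proof}
Take a minimal subfamily whose intersection misses $R$, and intersect $R$ with all but two of its members.
\end{proof}

We write $\maj$ for the ternary Boolean majority operation.

\begin{fact}\label{fact:bool}
\begin{enumerate}
\item A clone of monotone idempotent Boolean operations consists of projections, or contains $\wedge$, $\vee$, or $\maj$. Every Boolean clone with an operation that is not affine over $\mathbb F_2$ contains one of these three operations~\cite{Post}.
\item The CSP of a Boolean structure is in P if the structure is preserved by a constant, $\wedge$, $\vee$, $\maj$, or $x\oplus y\oplus z$, and NP-complete otherwise~\cite{Schaefer}.
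\item A non-empty Boolean relation preserved by $\maj$ contains every tuple whose restrictions to at most two coordinates all extend to tuples of the relation~\cite{BP}.
\end{enumerate}
\end{fact}

\section{Set Constraint Languages}\label{sect:sets}
A \emph{set constraint language} is a structure on $\mathcal P(\mathbb N)$ whose relations are given by quantifier-free formulas over intersection, union, complement $\bar x$, the empty set $\zero$, and the full set $\one$.

Let $s=(s_v)_{v\in W}$ be a finite tuple of sets. The \emph{pattern} of a point is the element of $\{0,1\}^W$ that records which $s_v$ contain it. The \emph{type} of $s$ is the set of patterns that occur. A \emph{literal} is a variable or its complement, and a \emph{cell} is an intersection of literals on distinct variables. Patterns correspond to the cells that mention all variables.

The relations given by quantifier-free formulas are exactly the unions of types. So an instance is satisfiable if and only if there is a non-empty $X\subseteq\{0,1\}^V$ whose projection to the variables of each constraint is a type satisfying that constraint. The same holds in the countable atomless Boolean algebra $\A$ of clopen subsets of the Cantor space. From now on we interpret all languages in $\A$.

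An element of $\A$ is \emph{proper} if it is neither $\zero$ nor $\one$. Fix a point $p$ of the Cantor space. An element is \emph{high} if it contains $p$, and \emph{low} otherwise. The \emph{pointed type} of a tuple is its type together with the pattern of $p$. Let $\Gamma^p$ be the expansion of $\Gamma$ by the unary relations `low' and `high'. The following standard facts will be used without mention.
\begin{itemize}
\item Every non-empty element can be split into any finite number of non-empty pieces. Finitely many non-empty elements have pairwise disjoint non-empty low subsets.
\item Tuples of the same type are conjugate under an automorphism of $\A$. For tuples of the same pointed type, the automorphism can be chosen to preserve low and high. So $\Gamma$ and $\Gamma^p$ are $\omega$-categorical, and by applying an automorphism of $\A$ to a tuple we can bring $p$ into any of its non-empty cells.
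\end{itemize}
Complementing all sets turns $\Gamma$ into its \emph{dual}, which has the same CSP.

Until the end of Section~\ref{sect:round}, $\Gamma$ and $r\geq2$ are as in Theorem~\ref{thm:main}. In particular, all polymorphisms of $\Gamma$ are monotone with respect to $\subseteq$.

\section{Algorithm for Set Constraints with Inclusion}\label{sect:algorithm}
Let $\Phi$ have $m$ constraints, and put $N=2^rm+1$. A \emph{profile} on $W\subseteq V$ is a map $\nu\colon\{0,1\}^W\to\{0,\dots,N\}$ with sum $N$. It lists the sizes of the Venn regions in a universe with $N$ elements. It is \emph{allowed} if its support is a type that satisfies all constraints with variables in $W$. Profiles are projected to subsets of $W$ by summation.

\begin{figure}[ht]
\begin{center}\small
\fbox{\begin{tabular}{l}
$\Venn_k(\Phi)$\\
Introduce an unknown $\lambda_{W,\nu}\geq0$ for each $W\subseteq V$ with $|W|\leq k$\\
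\hspace{.5cm} and each allowed profile $\nu$ on $W$.\\
For each $W$, require $\sum_\nu\lambda_{W,\nu}=1$.\\
For each $U\subseteq W$ and each allowed profile $\nu'$ on $U$, require\\
\hspace{.5cm} $\lambda_{U,\nu'}=\sum\{\lambda_{W,\nu}\mid\nu\text{ projects to }\nu'\}$.\\
Accept if this linear program is feasible; otherwise reject.
\end{tabular}}
\end{center}
\caption{The Venn Algorithm.}\label{fig:venn}
\end{figure}

There are at most $(N+1)^{2^k}$ profiles on each $W$, so the running time is polynomial for fixed $k$.

\begin{defn}
A \emph{system of level $k$} for $\Phi$ is a family $\mu$ of finitely supported rational probability distributions $\mu_W$ on $\A^W$, for $W\subseteq V$ with $|W|\leq k$, such that $\mu_U$ is the marginal of $\mu_W$ whenever $U\subseteq W$, and every constraint with variables in $W$ holds \emph{surely}, that is, with probability one, under $\mu_W$.
\end{defn}

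\begin{lem}\label{lem:lp}
$\Venn_k$ accepts all satisfiable instances. Every instance that it accepts has a system of level $k$.
\end{lem}
\begin{proof}
Given a solution, keep one point for each constraint and each pattern occurring on its variables. After adding copies of points we have a solution over a universe of size $N$. Its profiles give a feasible $0$-$1$ vector.

Conversely, take a rational feasible vector. Choose $\nu$ with probability $\lambda_{W,\nu}$, and then a uniformly random assignment $W\to\mathcal P(\{1,\dots,N\})$ with profile $\nu$. The marginals agree, because a distribution invariant under all permutations of $\{1,\dots,N\}$ is determined by the distribution of its profile. Finally, embed $\mathcal P(\{1,\dots,N\})$ into $\A$.
\end{proof}

It remains to turn a system into a solution. Let $\Delta$ be $\Gamma$ or $\Gamma^p$. A system $\mu'$, of level at most that of $\mu$, \emph{refines} $\mu$ if every relation definable in $\Delta$ that holds surely under $\mu_W$ also does so under $\mu'_W$, whenever $\mu'_W$ is defined. We say that we can achieve a property \emph{at cost $j$} if the current system has a refinement with this property whose level is smaller by at most $j$. The level will never drop below $2r$. We have two ways of refining.

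\begin{lem}\label{lem:generic}
Let $j\leq2r$. At cost $j$ we can make the system \emph{$j$-generic}: for $|W|\leq j$, distinct subsets of the support of $\mu_W$ have distinct probabilities.
\end{lem}
\begin{proof}
Let $\mu$ have level $k+j$. For $|W|\leq j$ and $h$ in the support of $\mu_W$, condition each $\mu_{U\cup W}$ with $|U|\leq k$ on $h$, and take the marginal on $U$. This is a system of level $k$. Every convex combination of all these systems with positive rational weights has the same supports as $\mu$. If $E\neq E'$ are subsets of the support of $\mu_W$, then the difference of their probabilities is a linear form in the weights. It is non-zero, as is seen by conditioning on an element of their symmetric difference. Choose weights at which none of these finitely many forms vanishes.
\end{proof}

For the second way, let $M\geq2$ be a common denominator of all probabilities in $\mu$. A \emph{row} for $W$ is a sequence of $M$ assignments to $W$ in which each $h$ occurs exactly $M\mu_W(h)$ times. For an $M$-ary polymorphism $f$ of $\Delta$, let $(f\mu)_W$ be the distribution of $f(\rho)$ for a uniformly random row $\rho$.

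\begin{lem}
$f\mu$ is a system of the same level as $\mu$, and refines $\mu$.
\end{lem}
\begin{proof}
The restriction of a random row for $W$ to $U\subseteq W$ is a row for $U$. Its distribution is invariant under permuting the $M$ positions, hence uniform. So the marginals agree. The rest holds because $f$ preserves definable relations.
\end{proof}

In particular, we can apply endomorphisms to a system. To find useful polymorphisms, we stack finitely many rows into a matrix with $M$ columns. The relation generated by the columns is their \emph{row relation}. Its members are exactly the families $(f(\rho))_\rho$.

\section{Bits and Constants}\label{sect:bits}
\begin{defn}
A \emph{bit} of arity $j$ is a pair of disjoint non-empty relations $S^0,S^1\subseteq\A^j$ such that $S^0$, $S^1$, and $S=S^0\cup S^1$ are definable in $\Delta$. We write $\beta(t)=i$ for $t\in S^i$. Let $R\subseteq S^2$ be definable with $01,10\in\beta(R)$. Then $R$ is a \emph{negative gate} if $11\notin\beta(R)$, and a \emph{positive gate} if $00\notin\beta(R)$. The bit is \emph{monotone} if
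\[\beta(f(t_1,\dots,t_n))\leq\beta(f(t'_1,\dots,t'_n))\]
for all polymorphisms $f$ and all $t_i,t'_i\in S$ with $\beta(t_i)\leq\beta(t'_i)$ for $i\leq n$.
\end{defn}

On a monotone bit, the polymorphisms induce a clone of monotone idempotent Boolean operations.

\begin{lem}\label{lem:post}
If a bit is monotone and no polymorphism induces $\wedge$, $\vee$, or $\maj$ on it, then $\Csp(\Delta)$ is NP-hard.
\end{lem}
\begin{proof}
By Fact~\ref{fact:bool}, only projections are induced. So the set of triples in $S^3$ with exactly one entry in $S^1$ is definable, and positive 1-in-3-SAT reduces to $\Csp(\Delta)$.
\end{proof}

\begin{lem}\label{lem:fix}
Suppose that $\Csp(\Delta)$ is not NP-hard, and that a bit of arity $j\leq2r$ has no negative gate, has no positive gate, or is monotone. Then at cost $j$ we can \emph{fix} the bit: every $j$-tuple of distinct variables that was surely in $S$ is now surely in $S^0$ or surely in $S^1$.
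\end{lem}
\begin{proof}
Make the system $j$-generic, and let $R$ be the row relation of all rows of these tuples of variables. Suppose that there is no negative gate. By Lemma~\ref{lem:indep}, some polymorphism sends all rows with an entry in $S^1$ to $S^1$. It sends the other rows to $S^0$, so applying it fixes the bit. The case without a positive gate is symmetric.

If both gates exist, then neither $\vee$ nor $\wedge$ is induced. By Lemma~\ref{lem:post}, $\beta(R)$ is preserved by $\maj$. By genericity, each row $\rho$ has a value $q(\rho)$ of $\beta$ that occurs in more than half of its positions, and this value depends only on the tuple of variables. For any two rows, some column agrees with $q$ on both. Hence $q\in\beta(R)$ by Fact~\ref{fact:bool}, and we apply a polymorphism witnessing this.
\end{proof}

\begin{prop}\label{prop:const}
Suppose that $\Csp(\Gamma)$ is not NP-hard and that the set of proper elements is definable in $\Gamma$. At cost $3$ we can achieve that each variable is surely proper, or surely equal to one constant $c\in\{\zero,\one\}$ with $\{c\}$ definable.
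\end{prop}
\begin{proof}
The relation $x\neq\zero$ is definable, since it says that $x$ includes a proper element. Dually, so is $x\neq\one$. If $\{\zero\}$ is not definable, then some endomorphism moves $\zero$. By monotonicity its image avoids $\zero$, and we apply it. We treat $\one$ in the same way. Now only definable constants occur.

For a definable constant $c$, let $B_c$ be the bit with $S^0=\{c\}$ and with the proper elements as $S^1$. Suppose that $B_c$ has a negative gate $G^-$ and a positive gate $G^+$. Both contain $(x,c)$ and $(c,x)$ for all proper $x$. Therefore $\exists u\,(G^-(x,u)\wedge G^+(u,y))$ implies $\beta(x)\leq\beta(y)$, and it holds whenever $\beta(x)=\beta(y)$. So polymorphisms induce Boolean operations on $B_c$. As they preserve $\subseteq$, the bit is monotone. Thus Lemma~\ref{lem:fix} always applies to $B_c$.

It therefore suffices to achieve, at cost $1$, that no variable takes both values $\zero$ and $\one$. We may assume that both constants are definable. Up to duality there are three cases. All rows below are rows for single variables.

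\emph{Case 1: $B_\zero$ has no negative gate.} Take the rows that are not identically $\zero$, and replace their entries $\one$ by a proper element. By Lemma~\ref{lem:indep}, some polymorphism has non-empty values on all modified rows, and by monotonicity on the original ones. After applying it, each variable is surely empty or surely non-empty.

\emph{Case 2: $B_\zero$ has both gates,} and hence is monotone. Suppose first that some binary polymorphism $h$ satisfies $h(\zero,\one)\neq\zero$ and $h(x,\zero)\neq\zero$ for proper $x$. Then $h(x,y)\neq\zero$ whenever $x\neq\zero$ or $y=\one$. The \emph{iterate} $h(\dots h(h(x_1,x_2),x_3)\dots,x_M)$ avoids $\zero$ on rows containing $\one$, and avoids $\one$ on all other rows, so we are done.

If there is no such $h$, we claim that the bit $(\{\zero\},\A\setminus\{\zero\})$ is monotone; fixing it then finishes this case. Let $f$ be a polymorphism and $J$ a set of its arguments. Obtain $h(x,y)$ by substituting $x$ in $J$ and $y$ elsewhere. Consider the inputs that are non-empty exactly in $J$. If $h(x,\zero)\neq\zero$ for proper $x$, then $f$ is non-empty on all of them. Otherwise the positive gate gives $h(\zero,x)\neq\zero$ for proper $x$. Our assumption, applied to $h(y,x)$, gives $h(\one,\zero)=\zero$, so $f$ is empty on all of them. Thus $f$ induces a Boolean operation, which is monotone because $f$ is.

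\emph{Case 3: both bits have a negative gate and no positive gate.} Say that a binary operation $g$ \emph{keeps} $c$ if $g(c,x)=g(x,c)=c$ for all proper $x$. For each constant $c$, Lemma~\ref{lem:indep} gives a polymorphism satisfying any finitely many of these equations. By $\omega$-categoricity and K\"onig's lemma, some polymorphism $g_c$ keeps $c$. The negative gates show that, for every binary polymorphism $h$ and proper $x$, one of $h(c,x)$ and $h(x,c)$ is $c$; the other is $c$ or proper. Consequently,
\[g(x,y)=g_\one(g_\zero(x,y),g_\zero(y,x))\]
keeps both constants, and so does $g^h(x,y)=g(h(x,y),h(y,x))$ for every $h$.

If all polymorphisms preserve $\{\zero,\one\}$, then the iterate of $g$ sends every row containing a constant to a constant. We apply it and fix the monotone bit $(\{\zero\},\{\one\})$.

Otherwise, identifying arguments yields a binary $h$ with $h(\zero,\one)$ proper. If $h(\one,\zero)$ is a constant $c$, then $g^h(c,x)=g^h(x,c)=c$ for all $x\in\A$, and we apply the iterate of $g^h$. Suppose finally that $h(\one,\zero)$ is proper. Code $\zero$, proper, $\one$ by $-1,0,1$. Then $g^h$ acts as the sign of the sum. Make the system $1$-generic.

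We now use a random term, as in~\cite{Valiant}. Take a complete binary tree of depth $n$ with $g^h$ at the inner nodes and independent uniformly random arguments from $x_1,\dots,x_M$ at the leaves. Fix a row containing a constant. By genericity, one constant is more frequent in it than the other. Let $a_n$, $b_n$, and $d_n$ be the probabilities that the value on this row is the more frequent constant, the other constant, or proper. Then
\[a_{n+1}-b_{n+1}=(a_n-b_n)(1+d_n),\qquad d_{n+1}=d_n^2+2a_nb_n.\]
Since $0<a_0-b_0\leq a_n-b_n\leq1$, we get $d_n\to0$, then $b_n\to0$, and so $a_n\to1$. By the union bound, some term returns the more frequent constant on all such rows. We apply this term.
\end{proof}

\section{Chains}\label{sect:chains}
\begin{lem}\label{lem:chain}
If $\not\subseteq$ is not definable in $\Gamma$, then every finite subset of $\A$ is mapped into a chain by some endomorphism.
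\end{lem}
\begin{proof}
Comparable pairs remain comparable, so it suffices to treat one incomparable pair $(a,b)$. Suppose that all pairs in the relation $R$ generated by $(a,b)$ are incomparable. Then
\[\exists x',y'\,(x'\subseteq x\wedge y\subseteq y'\wedge R(x',y'))\]
implies $x\not\subseteq y$. Conversely, let $x\not\subseteq y$. Define $(x',y')$ by placing all patterns of $(a,b)$ on pieces of $x\setminus y$, and the pattern $01$ elsewhere. This pair has the type of $(a,b)$ and witnesses the formula. So $\not\subseteq$ is definable.
\end{proof}

We need the temporal dichotomy of~\cite{BK} together with the known syntactic descriptions of its classes. Both are stated in~\cite[Theorems 2.9 and 2.11]{BGR}. The class given by the operation $\mathit{mx}$ is absent below because $\mathit{mx}$ violates $\leq$.

\begin{thm}\label{thm:temporal}
Let $\Theta$ be a structure on $\mathbb Q$ with finitely many relations, each given by a first-order formula over $<$, and including $\leq$. If $\Csp(\Theta)$ is not NP-hard, then one of the following holds, possibly after reversing the order.
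\begin{enumerate}
\item $\Theta$ is preserved by a constant operation or by $\min$.
\item All relations are conjunctions of clauses $\bigvee_i x\neq z_i\vee\bigvee_j x>y_j\vee x\geq y$.
\item All relations are conjunctions of clauses $\bigvee_i z_i\neq z'_i\vee\bigvee_{j\leq l}x>y_j\vee(x=y_1=\dots=y_l)$.
\end{enumerate}
In both kinds of clauses, the last disjunct may be missing.
\end{thm}

\begin{prop}\label{prop:chains}
Suppose that $\not\subseteq$ is not definable and that $\Csp(\Gamma)$ is not NP-hard. Then every instance with a system of level $2r+5$ is satisfiable.
\end{prop}
\begin{proof}
Suppose first that the set of proper elements is not definable. Up to duality, some endomorphism $e$ sends a proper element to $\zero$, and then $e(\zero)=\zero$. Using automorphisms, we can send any given proper element to $\zero$. If $e(\one)\neq\one$, this yields the constant endomorphism $\zero$. If $e(\one)=\one$, it lets us decrease the number of proper elements of a finite set. Either way, every finite set can be mapped into $\{\zero,\one\}$.

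We map the system into $\{\zero,\one\}$ and make it $1$-generic. The substructure on $\{\zero,\one\}$ has the same CSP as $\Gamma$, and $x\oplus y\oplus z$ is not monotone. So it is preserved by a constant, $\wedge$, $\vee$, or $\maj$. Accordingly, give each variable that constant, its least value, its greatest value, or its more probable value. This is a solution, in the last case by Fact~\ref{fact:bool}(3).

Now suppose that the set of proper elements is definable, and apply Proposition~\ref{prop:const}. Identify $\mathbb Q$ with a chain of proper elements of $\A$. By Lemma~\ref{lem:chain}, every finite set of proper elements can be mapped into $\mathbb Q$ by an endomorphism. Let $\Theta$ consist of the restrictions to $\mathbb Q$ of all relations obtained from those of $\Gamma$ by substituting definable constants for a proper subset of the arguments. Then $\Csp(\Theta)$ reduces to $\Csp(\Gamma)$, so Theorem~\ref{thm:temporal} applies. Map the proper values of the system into $\mathbb Q$, substitute the constant variables, and make the system $2$-generic. It suffices to solve the resulting instance of $\Csp(\Theta)$.

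In case (1), use a constant assignment or give each variable its least value. In the other cases we assign keys to the variables, compare keys lexicographically, and embed the resulting order of the keys into $\mathbb Q$.

In case (2), the key of $v$ is $(m_v,-\Pr[v=m_v])$, where $m_v$ is its least value. Consider a clause, and put $t=m_x$. The keys satisfy the clause if some $z_i$ has a key different from that of $x$, or if some $m_{y_j}<t$. Otherwise, genericity shows that the events $z_i=t$ all coincide with the event $x=t$. On this event only the last disjunct can hold. So that disjunct is present, and $x=t$ implies $y\leq t$. Hence the key of $y$ is at most that of $x$.

In case (3), the key of $v$ is $(-\Pr[v=t])_t$, where $t$ runs increasingly through all values in the system. Consider a clause. If $z_i\neq z'_i$ has positive probability, then the two keys differ by genericity. Otherwise the rest of the clause holds surely. If $x=y_1=\dots=y_l$ holds surely, then the last disjunct is present and the keys satisfy it. If not, consider the outcomes in which these variables are not all equal, and let $t$ be the least value that any of them takes in such an outcome. In each of these outcomes $x>t$. The other outcomes contribute equally to the distributions of all these variables. So their distributions agree below $t$, and some $y_j$ has more mass at $t$ than $x$. The key of this $y_j$ is smaller than that of $x$.
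\end{proof}

\section{Hardness}\label{sect:hard}
In this section and the next, \emph{$\not\subseteq$ is definable in $\Gamma$.} Then non-emptiness of any cell is definable: $\bigcap_ix_i\cap\bigcap_j\bar y_j\neq\zero$ holds if and only if there are $z\not\subseteq w$ with $z\subseteq x_i$ and $y_j\subseteq w$ for all $i,j$. In particular, the set of proper elements is definable, and endomorphisms can only enlarge the type of a tuple.

A tuple, and its type, are \emph{stable} if no endomorphism of $\Gamma$ changes the type. Stable types are definable, and their projections are stable. Every tuple has a stable endomorphic image.

\begin{lem}\label{lem:point}
$\Csp(\Gamma^p)$ reduces to $\Csp(\Gamma)$ in polynomial time. Moreover, $\Gamma^p$ has an endomorphism $\sigma$ that maps every tuple to a stable tuple.
\end{lem}
\begin{proof}
Add two variables with $z\not\subseteq w$. Replace `$x$ is high' by $z\subseteq x$, and `$x$ is low' by $x\subseteq w$. Given a solution of the new instance, bring $p$ into $z\setminus w$. Given a solution of the old one, let $z=\bar w$ be the set of points with the same pattern as $p$.

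For the second statement, map a finite tuple to a stable one. The old pattern of $p$ still occurs, so after composing with an automorphism the map preserves low and high on this tuple. K\"onig's lemma, applied to the pointed types of such images of initial segments of an enumeration of $\A$, yields $\sigma$.
\end{proof}

A \emph{stable clause} is a minimal disjunction of literals on distinct variables that is satisfied by all patterns of some stable type.

\begin{lem}\label{lem:soft}
For every stable clause $K$ there is a relation $C_K$ definable in $\Gamma$ with the following properties. All patterns of tuples in $C_K$ satisfy $K$. Conversely, a tuple belongs to $C_K$ if all its patterns satisfy $K$ and one of them satisfies every literal of $K$.
\end{lem}
\begin{proof}
Let $X$ be the projection of the stable type to the variables of $K$. Let $C_K(s)$ say that there is a tuple $t$ of type $X$ with $\ell(t)\subseteq\ell(s)$ for each literal $\ell$ of $K$. The first property is clear. For the second, note that by minimality $X$ has, for each $\ell$, a pattern $q_\ell$ that satisfies only $\ell$. To define $t$, place all patterns of $X$ on pieces of the cell of $s$ where all literals hold. On each other non-empty cell given by a pattern of $s$, use $q_\ell$ for some $\ell$ that holds there.
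\end{proof}

The first hardness proof evaluates all sets at one point, as does the proof for union, intersection, and disequality in~\cite{BH}.

\begin{prop}\label{prop:inner}
Suppose that $\Csp(\Gamma)$ is not NP-hard. Then all stable clauses have at most one positive literal, or all have at most one negative literal, or all have at most two literals. Accordingly, all stable types are preserved by $\wedge$, all by $\vee$, or all by $\maj$.
\end{prop}
\begin{proof}
The second statement follows from the first, since a Boolean relation is the conjunction of its minimal valid clauses. Suppose that the first statement fails. Up to duality, there are a stable clause $K_1$ with at least two positive literals, and a stable clause $K_2$ with at least three literals, two of them negative. We reduce 3SAT to $\Csp(\Gamma^p)$. We may assume that no input clause contains complementary literals.

For each input clause create a \emph{gadget} on fresh variables, with $o_1,o_2,o_3$ standing for its three literal occurrences. The gadget has the clauses $y_1\vee o_1$ and $y_2\vee o_2$. If $K_2$ has a positive literal, add $\bar y_1\vee\bar y_2\vee o_3$. Otherwise add $y_3\vee o_3$ and $\bar y_1\vee\bar y_2\vee\bar y_3$. For any two complementary occurrences $o,o'$ add the \emph{link} $\bar o\vee\bar o'$. The resulting Boolean formula is satisfiable if and only if the input is.

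Pad each clause $y_i\vee o_i$ to the shape of $K_1$, and each other clause to the shape of $K_2$, using literals on fresh variables. Each link receives at least one padding literal. Require all padding literals to be low, and impose $C_{K_1}$ or $C_{K_2}$ on each padded clause. In any solution, the pattern of $p$ satisfies the unpadded formula.

Conversely, let $q$ satisfy the unpadded formula and falsify all padding literals. Let $X$ consist of $q$ and of all patterns that satisfy the unpadded gadgets and all padding literals. Every pattern in $X$ satisfies every padded clause. A gadget is satisfied when all $o_i$ and at most one $y_i$ are true. It is also satisfied when exactly one $o_i$ is false and each $y_j$ is the negation of $o_j$. Since links join different gadgets, each padded clause has all its literals satisfied by some pattern in $X$. By Lemma~\ref{lem:soft}, a tuple of pointed type $(X,q)$ is a solution.
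\end{proof}

The second source of hardness is a choice between two inclusions.

\begin{prop}\label{prop:outer}
Let $R$ be a $4$-ary relation definable in $\Gamma^p$. Suppose that every $(a,b,c,d)\in R$ consists of low sets, has $a,c\neq\zero$, and satisfies $a\subseteq b\vee c\subseteq d$. If each of the two inclusions fails in some tuple of $R$, then $\Csp(\Gamma)$ is NP-hard.
\end{prop}
\begin{proof}
Let $G(a,b,c,d)$ say that there is $(a',b',c',d')\in R$ with $a\subseteq a'$, $b'\subseteq b$, $c\subseteq c'$, and $d'\subseteq d$. Then $G$ implies $a\subseteq b\vee c\subseteq d$.

\emph{Claim 1. $G$ contains every low quadruple with $a\subseteq b\vee c\subseteq d$ and}
\[a\cap c=\zero,\qquad a\subseteq d,\qquad c\subseteq b,\qquad E:=(b\cap d)\setminus(a\cup c)\neq\zero.\]
By symmetry, assume that $c\subseteq d$. Take $t\in R$ in which the first inclusion fails. It has a pattern $q_1$ that begins with $10$, and a pattern $q_2$ with third entry $1$. Define $(a',b',c',d')$ by placing $q_1$ on $a$, $q_2$ on $c$, all patterns of $t$ on pieces of $E$, and $0000$ elsewhere. This tuple has the pointed type of $t$. We have $a\subseteq a'$, $c\subseteq c'$, $b'\subseteq c\cup E\subseteq b$, and $d'\subseteq a\cup c\cup E\subseteq d$. This proves the claim.

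Let $S$ be the set of low pairs $(a,b)$ with $a\cap b\neq\zero$ and $b\setminus a\neq\zero$. Put $\beta(a,b)=1$ if $a\not\subseteq b$, and $\beta(a,b)=0$ otherwise. This is a bit of $\Gamma^p$. Define $I((a,b),(x,y))$ on $S^2$ by
\[\exists c,d,u,w\;\big(G(a,b,c,d)\wedge u\not\subseteq d\wedge G(u,c,w,x)\wedge w\not\subseteq y\big).\]
From $a\not\subseteq b$ we successively obtain $c\subseteq d$, $u\not\subseteq c$, $w\subseteq x$, and $x\not\subseteq y$. So $I(t,t')$ implies $\beta(t)\leq\beta(t')$. Write $D(x,y)=x\setminus y$ if $\beta(x,y)=1$, and $D(x,y)=\bar y$ otherwise.

\emph{Claim 2. $I((a,b),(x,y))$ holds if $\beta(a,b)\leq\beta(x,y)$ and $b\setminus a$ meets both $x$ and $D(x,y)$.}

Choose disjoint non-empty subsets $e_1,\dots,e_4$ of $b\setminus a$ with $e_1\subseteq D(x,y)$ and $e_2,e_3,e_4\subseteq x$. Put $w=e_1$, $u=e_4$, and
\[(c,d)=\begin{cases}
(e_1\cup e_2,\ a\cup e_1\cup e_2\cup e_3)&\text{if }\beta(x,y)=1,\\
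(e_1\cup e_2\cup e_4,\ a\cup e_3)&\text{if }\beta(x,y)=0.
\end{cases}\]
In the first case $c\subseteq d$ and $w\subseteq x$. In the second case $a\subseteq b$ and $u\subseteq c$. Claim~1 applies to both occurrences of $G$, with $e_3\subseteq E$ and $e_2\subseteq E$ respectively. Also $u\not\subseteq d$ and $w\not\subseteq y$. This proves the claim.

Now let $t=(a,b)$ and $t''=(x,y)$ be any pairs in $S$ with $\beta(t)\leq\beta(t'')$. Choose disjoint non-empty low sets $d_1,d_2\subseteq b\setminus a$, $d_3\subseteq x$, and $d_4\subseteq D(x,y)$. Put $t'=(a',d_1\cup d_3\cup d_4)$, where $a'=d_1\cup d_2$ if $\beta(t)=1$ and $a'=d_1$ otherwise. Claim~2 gives $I(t,t')$ and $I(t',t'')$. Thus the relation $\beta(t)\leq\beta(t'')$ is definable, and the bit is monotone.

Let $e_0,\dots,e_4$ be disjoint non-empty low sets. By Claim~1, $G$ contains
\[(e_1\cup e_2,\ e_1\cup e_3\cup e_4,\ e_3,\ e_1\cup e_2\cup e_3\cup e_4),\]
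and also the tuple with the two pairs exchanged. So $G\cap S^2$ is a negative gate, and $\vee$ is not induced. Next, consider the triples $((x_0,x_1),(x_1,x_2),(x_2,x_3))\in S^3$ with $x_0\not\subseteq x_3$. Their image under $\beta$ omits $000$. It contains the $i$-th unit vector: start with $x_l=e_0\cup\dots\cup e_l$, and add $e_4$ to $x_0,\dots,x_{i-1}$. So neither $\wedge$ nor $\maj$ is induced. Lemmas~\ref{lem:post} and~\ref{lem:point} finish the proof.
\end{proof}

\section{Tractability}\label{sect:round}
We continue to assume that $\not\subseteq$ is definable, and now also assume that \emph{$\Csp(\Gamma)$ is not NP-hard.} By Lemma~\ref{lem:point}, neither is $\Csp(\Gamma^p)$. Passing to the dual if necessary, we are in one of two cases.
\begin{itemize}
\item \emph{One-sided case:} no stable clause consists of two or more literals that are all positive.
\item \emph{Two-sided case:} there is such a clause, and also one with two or more literals that are all negative.
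\end{itemize}
In the two-sided case, Proposition~\ref{prop:inner} shows that these clauses are $x\vee y$ and $\bar x\vee\bar y$, and that all stable types are preserved by $\maj$. We write $\mathrm{Cov}$ and $\mathrm{Dis}$ for their relations from Lemma~\ref{lem:soft}.

\begin{lem}\label{lem:cells}
Let $R\neq\emptyset$ be definable in $\Gamma^p$, and suppose that $p$ has the same pattern in all tuples of $R$. In the one-sided case, suppose that all coordinates are low. Call a cell \emph{admissible} if it has a low literal, and the intersection of its low literals is non-empty in every tuple of $R$. If each of several admissible cells is non-empty in some tuple of $R$, then all of them are non-empty in a single tuple of $R$.
\end{lem}
\begin{proof}
Write an admissible cell as $L\cap H$, where $L$ and $H$ are the intersections of its low and its high literals. Consider the following conditions on two new variables $a,b$. Both are low, $a\neq\zero$, and
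\begin{itemize}
\item $a\subseteq x$ for each low literal $x$, and $\mathrm{Dis}(a,x)$ for each low literal $\bar x$;
\item $x\subseteq b$ for each high literal $\bar x$, and $\mathrm{Cov}(b,x)$ for each high literal $x$.
\end{itemize}
In the one-sided case, $\mathrm{Dis}$ and $\mathrm{Cov}$ do not occur. The conditions imply $a\subseteq L$ and $\bar H\subseteq b$. So $a\not\subseteq b$ implies that the cell is non-empty.

The conditions can be met for every tuple of $R$. Choose $\zero\neq a\subsetneq L$, inside $L\cap H$ if that is non-empty, and put $b=\bar H\cup e$ for a non-empty low $e\subseteq H\setminus a$. The sets $L\setminus a$ and $e$ provide the patterns required by Lemma~\ref{lem:soft}. If the cell is non-empty, this choice has $a\not\subseteq b$.

If the lemma fails, Lemma~\ref{lem:indep} gives a definable $R'\subseteq R$ in which two admissible cells can be non-empty separately, but not together. Attach a pair of new variables to each, and project to these four variables. The result contradicts Proposition~\ref{prop:outer}.
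\end{proof}

\begin{lem}\label{lem:majpoint}
In the two-sided case, let $R$ be definable in $\Gamma$ and consist of tuples of proper elements. If every intersection of at most two literals of a cell is non-empty in some tuple of $R$, then so is the cell.
\end{lem}
\begin{proof}
Let $F_1\cap\dots\cap F_n$ be a minimal counterexample, so $n\geq3$. Let $c_i$ be the cell without $F_i$. Project $R$ to these variables, and add all tuples obtained by shrinking the literals $F_i$ to non-empty subsets. The resulting relation $R'$ is definable in $\Gamma$. The full cell is empty throughout $R'$, whereas each $c_i$ is non-empty in some tuple.

Let $i\neq j$. Take a tuple with $c_j\neq\zero$, and bring $p$ into $c_j$. Remove from $F_i$ a high set strictly contained in $c_j$. Now $c_j$ is still non-empty, and exactly $F_i$ and $F_j$ are low. Symmetrically, there is a tuple with the same pattern of $p$ and with $c_i\neq\zero$. Among the tuples of $R'$ with this pattern, $c_i$ and $c_j$ are admissible, as each has exactly one low literal. By Lemma~\ref{lem:cells}, they are non-empty together in some tuple.

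Take such tuples for $\{1,3\}$ and for $\{2,3\}$, and in both bring $p$ into $c_3$. Then only $F_3$ is low. Another application of Lemma~\ref{lem:cells} gives a tuple in which $c_1$, $c_2$, and $c_3$ are all non-empty. A stable image of it lies in $R'$, and its type is preserved by $\maj$. So the full cell is non-empty there, a contradiction.
\end{proof}

\begin{lem}\label{lem:fixp}
Suppose that a system satisfies the conclusion of Proposition~\ref{prop:const}. At cost $1$, with $\Delta=\Gamma$, we can achieve that each variable is surely low or surely high. In the one-sided case, all proper variables can be made low.
\end{lem}
\begin{proof}
In the one-sided case, apply an endomorphism that makes the tuple of all proper values in the system stable. These values do not cover the space, since a minimal cover would give a positive stable clause with at least two literals. Bring $p$ outside all of them.

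In the two-sided case, make the system $1$-generic, and let $R$ be the row relation of all rows of proper variables. Put $q(\rho)=1$ if most entries of $\rho$ are high, and $q(\rho)=0$ if most are low. For any two rows, $p$ has the pattern prescribed by $q$ in some column. By Lemma~\ref{lem:majpoint}, $q$ occurs as a pattern of a tuple of $R$. Apply the corresponding polymorphism, and bring $p$ into the cell of $q$.
\end{proof}

From now on $\Delta=\Gamma^p$. Lemma~\ref{lem:cells} gives no information about a cell whose literals are all low. Such cells are handled by the next lemma. Write $\bar q$ for the negation of a pattern $q$. An \emph{antipodal bit} is a bit in which $S^0$ and $S^1$ are single pointed types of the form $(X,q)$ and $(X\cup\{\bar q\},q)$.

\begin{lem}\label{lem:antipodal}
An antipodal bit with a negative and a positive gate is monotone.
\end{lem}
\begin{proof}
Each coordinate of $t\in S$ has one low literal. Call the union of these literals the \emph{carrier} of $t$. It is the low set of points whose pattern is not $q$. The pointed type of a pair in $S^2$ with disjoint carriers is determined by its two $\beta$-values.

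Enlarge the negative gate by all pairs in $S^2$ that arise from its members by shrinking low literals. Shrinking cannot create the pattern $\bar q$, so the result $G^-$ is again a negative gate. It contains all pairs with disjoint carriers and values other than $11$. To see this, start with a pair with values $10$ or $01$. For each of its two tuples and each pattern other than $q$ of that tuple, choose a non-empty piece with this pattern, all pieces being disjoint. Omit the piece for $\bar q$ if the value is to become $0$. Then intersect the low literals of each tuple with the union of its pieces.

Let $G^+$ be the positive gate, and define $I(t,t')$ by $\exists u\,(G^-(t,u)\wedge G^+(u,t'))$. This implies $\beta(t)\leq\beta(t')$. Take $(u,t')\in G^+$ with values $10$ or $01$. We can choose $t$ with carrier disjoint from those of $u$ and $t'$, and with any value $\beta(t)\leq\beta(t')$. Then $I(t,t')$ holds. So $I$ contains all pairs with disjoint carriers and $\beta(t)\leq\beta(t')$.

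For arbitrary $t,t''\in S$ with $\beta(t)\leq\beta(t'')$, choose $t'$ with $\beta(t')=\beta(t)$ and carrier disjoint from both carriers. Then $I(t,t')$ and $I(t',t'')$ hold. Hence $\beta(t)\leq\beta(t'')$ is definable.
\end{proof}

Call $W\subseteq V$ \emph{settled} if all tuples in the support of $\mu_W$ have the same pointed type, and this type is stable.

\begin{prop}\label{prop:levels}
Let $2\leq j\leq2r$. Suppose that a system satisfies the conclusions of Proposition~\ref{prop:const} and Lemma~\ref{lem:fixp}, and that all sets of fewer than $j$ variables are settled. At cost $j\,2^{j+2^j}$ we can settle all sets of $j$ variables.
\end{prop}
\begin{proof}
A set of size $j$ that contains a constant variable is already settled. For every other set $W$ of size $j$, let $T_W$ be the relation generated in $\Gamma^p$ by the support of $\mu_W$. Refining can only shrink $T_W$. Choose a refinement of the same level that minimizes the total number of pointed types in the relations $T_W$. Further refinements of this level then leave all $T_W$ unchanged.

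Fix $W$. All tuples of $T_W$ have the same pattern $q$ at $p$, and the same type on each proper subset of $W$, because these conditions are definable. Let $c$ be the cell of a pattern other than $q$ and $\bar q$. We claim that if $c$ is non-empty in some $t\in T_W$, then it is non-empty throughout $T_W$. The low literals of $c$ involve a non-empty proper subset of $W$, so $c$ is admissible. Since a row $\rho$ lists the entire support, $t=f(\rho)$ for some polymorphism $f$. In the system $f\mu$, every row for $W$ contains $t$. Apply Lemma~\ref{lem:cells} to the row relation of these rows, with one copy of $c$ for each row. We obtain a refinement of the same level in which $c$ is surely non-empty. The claim follows by minimality.

Thus the types in $T_W$ can differ only in $\bar q$. If $T_W$ has a single pointed type, then this type is stable, because the endomorphism $\sigma$ of Lemma~\ref{lem:point} preserves $T_W$. Otherwise $T_W$ consists of $(X,q)$ and $(X\cup\{\bar q\},q)$. The larger type is stable for the same reason. So is the smaller one, since otherwise applying $\sigma$ would shrink $T_W$. Hence $T_W$ is an antipodal bit.

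There are at most $2^{j+2^j}$ antipodal bits of arity $j$. By Lemmas~\ref{lem:antipodal} and~\ref{lem:fix} we can fix them one after another, each at cost $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem is in NP by~\cite{MO}. Suppose that it is not NP-hard. By Lemma~\ref{lem:lp}, we have to show that an instance with a system of level $4^{4^r}$ is satisfiable. If $\not\subseteq$ is not definable, this is Proposition~\ref{prop:chains}. Otherwise, Proposition~\ref{prop:const} and Lemma~\ref{lem:fixp} settle all single variables. Then apply Proposition~\ref{prop:levels} for $j=2,\dots,2r$. The level suffices, since for $r\geq2$
\[2r+4+\sum_{j=2}^{2r}j\,2^{j+2^j}\leq4^{4^r}.\]
We obtain stable types $X_W$ for all $|W|\leq2r$, and they are compatible under projection. Let $X$ be the set of patterns on $V$ whose restriction to each $W$ with $|W|\leq r$ lies in $X_W$. We show that every $q\in X_W$ with $|W|\leq r$ extends to a member of $X$. A tuple of type $X$ is then a solution. We follow the cases of Proposition~\ref{prop:inner}.

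Suppose that all stable types are preserved by $\wedge$. Put $q^*(v)=1$ if and only if all extensions of $q$ in $X_{W\cup\{v\}}$ give $v$ the value $1$. For $|U|\leq r$, the meet of all extensions of $q$ in $X_{W\cup U}$ lies in $X_{W\cup U}$ and agrees with $q^*$. So $q^*\in X$. The case of $\vee$ is dual.

Suppose that all stable types are preserved by $\maj$. Extend $q$ one variable at a time, keeping all restrictions to at most two variables in the corresponding types. If the value $0$ for a new variable $v$ conflicts with $u$, and the value $1$ conflicts with $u'$, then the values of $u$ and $u'$ have no extension in $X_{\{u,u',v\}}$. This contradicts compatibility. So the process reaches all of $V$, and the result lies in $X$ by Fact~\ref{fact:bool}(3).
\end{proof}

\section{Set Operations and Maximality}\label{sect:conseq}
The dichotomy extends to some languages in which inclusion is not definable.

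\begin{thm}
Let $\Gamma$ be a finite set constraint language that contains the graph of the set operation given by a Boolean function that is not affine over $\mathbb F_2$. Then $\Csp(\Gamma)$ is in P or NP-complete.
\end{thm}
\begin{proof}
By Fact~\ref{fact:bool}(1), the graph of $\cap$, $\cup$, or pointwise $\maj$ is definable. In the first two cases $\subseteq$ is definable, and Theorem~\ref{thm:main} applies. So assume that $\Gamma$ contains the graph of $\maj$.

Let $e$ be an endomorphism and $z$ a point. The Boolean map that records whether $z\in e(x)$ preserves $\maj$. If it agrees on $\zero$ and $\one$, it is constant, because $x=\maj(\zero,x,\one)$. Otherwise it or its negation is a Boolean homomorphism, that is, evaluation at a point. Let $P_e$ and $Q_e$ be the sets of points whose evaluation, respectively negated evaluation, arises from some $z$.

Suppose that some $P_e\cup Q_e$ misses a non-empty clopen set $U$. Given a tuple, move the cells of all its patterns but one into $U$, and apply $e$. The image has at most two elements. Since there are finitely many types of pairs, a single substructure with at most two elements has the same CSP as $\Gamma$, and Fact~\ref{fact:bool}(2) applies. From now on, every $P_e\cup Q_e$ is dense.

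Suppose next that every endomorphism preserves or reverses $\subseteq$. We reduce $\Csp(\Gamma,\subseteq)$ to $\Csp(\Gamma)$. Add variables $u,v$ constrained by the relation generated by $(\zero,\one)$, and replace each $x\subseteq y$ by $\maj(u,x,y)=x\wedge\maj(u,y,v)=y$. A solution of the old instance extends by $(u,v)=(\zero,\one)$. In a solution of the new instance, $(u,v)=(e(\zero),e(\one))$ for some $e$. If $e$ preserves $\subseteq$, all inclusions hold. Otherwise they all hold in reverse, and applying $e$ repairs this. So Theorem~\ref{thm:main} applies.

In the remaining case, some $e$ has both $P_e$ and $Q_e$ non-empty. One of the two sets is dense in a non-empty clopen set $U$. Shrink $U$ so that its complement meets both. For a type $X$, let $X^*$ consist of the patterns in $X$ and their negations. Add the two constant patterns if one of the Boolean maps above is constant for some endomorphism.

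Every endomorphic image of a tuple of type $X$ has its type inside $X^*$, and by density it retains $q$ or $\bar q$ for each $q\in X$. We claim that some image has type exactly $X^*$. First apply an endomorphism with a constant Boolean map, if there is one. Then, for a pattern $q$ of the current tuple, move the cells of all other patterns into $U$ and apply $e$. This produces both $q$ and $\bar q$, and retains every complementary pair already present. Repeating this proves the claim.

Form $\Gamma^*$ by replacing each relation $R$ by the union of all types $X$ for which $X^*$ is a type in $R$. By the claim, this enlarges $R$. As $X\mapsto X^*$ commutes with projections, $\Gamma^*$ has the same CSP as $\Gamma$. It still contains the graph of $\maj$, and it is preserved by symmetric difference with any fixed set. Hence inclusions can be simulated by $\maj(u,x,y)=x$ with one new variable $u$, since a solution can be translated so that $u=\zero$. Theorem~\ref{thm:main} for $(\Gamma^*,\subseteq)$ finishes the proof.
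\end{proof}

Finally, Theorem~\ref{thm:main} cannot be obtained by listing finitely many maximal tractable classes such as $\mathcal{EI}$, unless P${}={}$NP.

\begin{prop}
There are finite set constraint languages $\Gamma_1,\Gamma_2,\dots$ containing $\subseteq$ such that each $\Csp(\Gamma_j)$ is in P, while $\Csp(\Gamma_j\cup\Gamma_l)$ is NP-hard for $j<l$.
\end{prop}
\begin{proof}
Let $A_j$ say of three $j$-tuples that at least one has empty intersection. Let $B_j$ say of two $(j+1)$-tuples that within each of them any $j$ entries intersect, and that at least one of them has non-empty intersection. Put $\Gamma_j=\{\subseteq,A_j,B_j\}$.

Given an instance, create one point for each of the two tuples in each $B_j$-constraint. Put it into exactly the variables reachable from that tuple along inclusion constraints. This assignment satisfies the constraints for $\subseteq$ and $B_j$. If $j$ variables share one of these points, they are reachable from at most $j$ entries of its tuple, so they intersect in every solution. Hence the instance is satisfiable if and only if this assignment also satisfies the constraints for $A_j$.

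For $l>j$, repeating arguments in $A_l$ gives $A_{j+1}$. To reduce from 3SAT, represent each literal by its own $(j+1)$-tuple, whose intersection is meant to be empty when the literal is true. Impose $B_j$ on complementary literals and $A_{j+1}$ on clauses.
\end{proof}

\section{Concluding Remarks}
For finite set constraint languages with inclusion, one linear programming hierarchy solves every problem that is not NP-complete. We have not tried to optimize the level $4^{4^r}$. It would be interesting to know which of these languages admit a quadratic algorithm, as those in $\mathcal{EI}$ do.

We have not classified all set constraint languages. Inclusion enters our proofs through the monotonicity of polymorphisms. Without it, linear equations over $\mathbb F_2$ give further tractable cases, and a full classification will need an algorithm that also solves these.

\end{document}
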